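# Worst-Case Losses for Private Gradient Descent beyond Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bok, Su and Altschuler found the exact privacy of noisy gradient descent on strongly convex losses: shifted interpolation gives an upper bound, and a quadratic attains it. We show that both halves of this statement are special to Gaussian noise, and we find what replaces them. For i.i.d. noise with any positive density of finite Fisher information, and any number of steps, we construct smooth (strongly) convex losses that leak as much as a Gaussian mechanism whose parameter is the value of an explicit convex program. This lower bound is exact in the high-privacy limit: it is matched by a form of shifted interpolation whose shifts depend on the noise and are controlled only in mean square. For non-Gaussian noise and at least two steps, the answer lies strictly above the leakage of all quadratics and strictly below what ordinary shifts certify. For Cauchy noise and convex losses, these three quantities grow like $1$, $\sqrt{\log t}$ and $\sqrt t$, and we determine the entire limiting tradeoff curve. The exact constants are for the most contractive stepsize.

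## 1 Introduction

When only the last iterate of noisy gradient descent is released, convexity of the losses limits what can be learned about an individual record. This is privacy amplification by iteration [FMTT18]. For strongly convex losses, it yields privacy bounds that converge in the number of steps $t$ [CYS21, YS22, AT22].

Bok, Su and Altschuler [BSA24, Theorem 4.2] made this exact. Suppose that a gradient step contracts by a factor $c$, and that one record moves it by at most $s$ units of noise. Their shifted interpolation argument shows that the last iterate is $\mu$-Gaussian differentially private with
$$\mu^2=s^2\,\frac{\big(\sum_{j<t}c^j\big)^2}{\sum_{j<t}c^{2j}},\tag{1.1}$$
and a quadratic loss attains this value.

An exact bound can be improved only by changing the algorithm, and the natural thing to change is the noise. Shifting arguments apply to any noise law [FMTT18, Theorem 22]. In their discussion, [BSA24] ask about other kinds of noise, and about relaxing the almost-sure ($W_\infty$) control of their interpolating process.

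For non-Gaussian noise, however, the two sides of (1.1) come apart. A shift is charged according to the Fisher information of a single noise variable, while the quadratic example reveals only a weighted sum of $t$ such variables. For one step in high dimension, the Fisher information is known to be the right quantity [DSZ21]. For many steps there are upper bounds, including recent ones for rotationally invariant stable noise [SGYZ24, DGS+25]. We know of no published result that determines the worst-case Rényi leakage at a given $t\ge2$ for non-Gaussian i.i.d. noise.

How far can the shifting bound be improved, and which losses stand in the way?

### 1.1 Contribution

Our main result is a family of non-quadratic examples. For a noise density $p$, we define a number $\Gamma=\Gamma(p,c,t)$ by a convex program in $t-1$ variables. We construct losses on which the last iterate leaks as much as a Gaussian mechanism with parameter $s\Gamma$ (Theorem 4.1).

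We then prove a matching upper bound, valid in every dimension (Theorem 4.2). The two bounds agree, including the constant, in the high-privacy limit. For Gaussian noise, $s\Gamma$ is the parameter in (1.1). For every other density and every $t\ge 2$, neither ordinary shifts nor quadratic losses reach $\Gamma$ (Theorem 4.4).

The table gives $\mu^2/s^2$ in the high-privacy limit for convex losses, where $c=1$.

| Noise | All quadratics | Worst case, $\Gamma^2$ | Ordinary shifts |
|---|---|---|---|
| Gaussian | $t$ | $t$ | $t$ |
| Laplace, $t=2$ | at most $1.62$ | $1.84\ldots$ | $2$ |
| Cauchy, $t\to\infty$ | $O(1)$ | $\sim\frac{32}{\pi^2}\log t$ | $t/2$ |

For Cauchy noise, the result holds in $f$-differential privacy at every privacy level: the worst-case tradeoff curve converges to the Gaussian curve predicted by $\Gamma$ (Theorem 5.1). Thus the shifting bound can be improved from $\sqrt t$ to $\sqrt{\log t}$, and no further.

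### 1.2 Techniques

In our examples, the differing record pushes all $d$ coordinates equally. An iterate then consists of $d$ noisy observations of one number. A linear update can only average these observations. An M-estimator in the sense of Huber [Hub64] has smaller variance, but it has a larger Lipschitz constant, so a contractive update must shrink the signal in order to use it. We show that a gradient step on a convex loss can evaluate such an estimator, and we optimize the choice of estimator over time.

The upper bound is the dual of this optimization. It lets the shift in each coordinate depend on the noise in that coordinate.

Several ingredients have precedents. The one-step problem is a tradeoff between the variance and the sensitivity of an estimator, of the kind studied in [JYGS26]. Noise-dependent shifts go back to Bismut's integration by parts for jump processes [Bis83]. For Gaussian noise, shifts controlled in distances weaker than $W_\infty$ appear in [AC23a, AC23b]. Our contribution is the construction of the losses, the exact duality between them and the shifts over many steps, and the resulting separations.

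### 1.3 Outline

§2 fixes the setting, and §3 presents the two techniques. §4 treats general noise, §5 treats Cauchy noise, and §6 lists what remains open. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Differential privacy

The tradeoff function $T(P,Q)(\alpha)$ is the least type II error among level-$\alpha$ tests of $P$ against $Q$ [DRS22]. We write $G(\mu)=T(\mathcal N(0,1),\mathcal N(\mu,1))$ and $\mathrm{Id}=G(0)$. We also use the Rényi divergence $\mathsf R_\beta$ of order $\beta>1$ and the squared Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

Both quantities decrease under post-processing and are lower semicontinuous under weak convergence. For the Gaussian pair above, they equal $\beta\mu^2/2$ and $2(1-e^{-\mu^2/8})$ respectively.

### 2.2 Private optimization algorithms

Throughout, $p$ is a positive, locally absolutely continuous density on $\mathbb R$. Its score is $\ell=-p'/p$, and we assume that its Fisher information $\mathcal I=\int\ell^2p$ is finite. No moments are assumed. Noisy gradient descent is the iteration
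$$X_k=X_{k-1}-\frac\eta n\sum_{i=1}^n\nabla f_i(X_{k-1})+\eta\sigma\xi_k,\qquad k=1,\dots,t,$$
where the coordinates $\xi_{k,i}$ are independent with density $p$.

Fix $0\le m<M$ and $0<\eta\le2/M$. An *instance* consists of a dimension, an initial point, and two datasets that differ in one loss. All losses are $m$-strongly convex and $M$-smooth, and any two of their gradients differ by at most $L$ in Euclidean norm $|\cdot|$ at every point. Put
$$c=\max\{|1-\eta m|,|1-\eta M|\}\in(0,1],\qquad s=\frac L{n\sigma}.$$
After rescaling space by $\eta\sigma$, the two runs are the cases $\theta=0,1$ of
$$X_k^\theta=\phi_\theta(X_{k-1}^\theta)+\xi_k,\qquad\phi_\theta=\phi_0+\theta g.\tag{2.1}$$
Here $|g|\le s$, and $\phi_\theta$ is $c$-Lipschitz for all $\theta\in[0,1]$.

### 2.3 Variance and sensitivity

For a function $h$ on $\mathbb R$, the symbols $\mathbb Eh$, $\operatorname{Var}h$ and $\|h\|$ refer to $L^2(p)$. Let $\mathcal H$ be the Hilbert space of locally absolutely continuous $h$ with $\|h\|^2+\|h'\|^2<\infty$. For $\kappa\ge0$, define
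$$K(\kappa)=\inf\{\operatorname{Var}h+\kappa\|h'\|^2:\ h\in\mathcal H,\ \mathbb Eh'=1\},\qquad V(\kappa)=K(\kappa)-\kappa .$$
Equivalently, $V(\kappa)$ is the best constant in the inequality
$$\operatorname{Var}h+\kappa\operatorname{Var}h'\ge V(\kappa)(\mathbb Eh')^2.\tag{2.2}$$

**Definition 2.1 (Shift pair).** Functions $q,\rho\in L^2(p)$ form a *shift pair* if $\mathbb Ef'=\mathbb E[qf]+\mathbb E[\rho f']$ for all $f\in\mathcal H$.

Taking $f=1$ shows that $\mathbb Eq=0$. Below, whenever $\kappa=0$ we require $\rho=0$ and read $0/0$ as $0$.

**Lemma 2.2.**

(a) $K$ and $V$ are continuous, concave and nondecreasing, and $K(0)=1/\mathcal I$.

(b) For $\kappa\ge0$, the minimum of $\|q\|^2+\|\rho\|^2/\kappa$ over shift pairs is $1/K(\kappa)$.

(c) For $\kappa>0$, the infimum defining $K$ is attained at some $h^\kappa$, and $K'(\kappa)=\|(h^\kappa)'\|^2$.

(d) $V$ is constant if $p$ is Gaussian, and strictly increasing otherwise.

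## 3 Denoising losses and noise-dependent shifts

### 3.1 Previous bounds, via constant shifts

In [BSA24], an auxiliary process closes a fixed fraction $\lambda_k$ of the gap between the two runs at step $k$. In our notation, this corresponds to the shift pair $(\lambda_k\ell,1-\lambda_k)$. The first entry is the cost of the shift, and the second is the fraction of the gap that remains.

To leading order in $s$, a shift of length $a_k$ adds $\mathcal Ia_k^2$ to $\mu^2$. The least feasible value of $\sum a_k^2$ is the right side of (1.1). Constant shifts therefore give $\mu=s\Gamma_{\rm shift}$ in the high-privacy limit, where
$$\Gamma_{\rm shift}^2=\mathcal I\,\frac{\big(\sum_{j<t}c^j\big)^2}{\sum_{j<t}c^{2j}} .$$

### 3.2 A gradient step that evaluates an estimator

Let $e=d^{-1/2}(1,\dots,1)\in\mathbb R^d$ and $S_h(x)=d^{-1/2}\sum_i(h(x_i)-\mathbb Eh)$. Call a sequence of random vectors $y\in\mathbb R^d$ *flat* if, as $d\to\infty$, we have $|y|_\infty=O(d^{-1/2}\log d)$ surely and $\langle e,y\rangle$ is bounded in probability.

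**Lemma 3.1.** Let $h\in C_c^\infty(\mathbb R)$, and let $\xi\in\mathbb R^d$ be a noise vector.

(a) For every flat $y$ independent of $\xi$,
$$S_h(y+\xi)=(\mathbb Eh')\langle e,y\rangle+S_h(\xi)+o_P(1).$$

(b) Suppose that $\|h'\|<c$. Then there are $c'<c$ and, for all large $d$, a bounded smooth function $U$ on $\mathbb R^d$ with $\|\nabla^2U\|_{\rm op}\le c'$ and $|\nabla U|_\infty=O(d^{-1/2}\log d)$ everywhere, such that for every such $y$,
$$\langle e,\nabla U(y+\xi)\rangle=S_h(y+\xi)+o_P(1).$$

The hypothesis in (b) constrains $h'$ only in mean square, although the Hessian bound holds at every point. This is why a mean-square upper bound can be tight.

### 3.3 Shifts that depend on the noise

Write $C_b^1$ for the bounded functions with bounded continuous gradient.

**Lemma 3.2.** Suppose that $\phi_0$ and $g$ in (2.1) are $C^1$. Let $(q_k,\rho_k)$ be shift pairs, and let $\kappa_k\ge0$ and $K_k>0$ satisfy $\kappa_0=\kappa_t=0$ and
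$$\|q_k\|^2+\frac{\|\rho_k\|^2}{\kappa_k}\le\frac1{K_k},\qquad\Delta_k:=K_k-c^2\kappa_{k-1}>0\qquad(1\le k\le t).$$
Fix $\theta$, set $r_0=0$, and define
$$v_k=\nabla\phi_\theta(X^\theta_{k-1})\,r_{k-1}+g(X^\theta_{k-1}),\qquad r_{k,i}=\rho_k(\xi_{k,i})\,v_{k,i},\qquad\mathcal M=\sum_{k,i}v_{k,i}\,q_k(\xi_{k,i}).$$
Then for all $u\in C_b^1$,
$$\tfrac d{d\theta}\mathbb Eu(X_t^\theta)=\mathbb E[u(X_t^\theta)\mathcal M].\tag{3.1}$$
Moreover, $\mathcal M$ is a sum of martingale differences in the lexicographic order of $(k,i)$, and its predictable variation satisfies
$$\langle\mathcal M\rangle\le s^2\sum_{k=1}^t\frac1{\Delta_k}+\mathcal R,\qquad\mathcal R=\sum_{k=1}^t\frac{|r_k|^2-\|\rho_k\|^2|v_k|^2}{\kappa_k}.\tag{3.2}$$
The terms of $\mathcal R$ are also martingale differences. In particular, $\mathbb E\mathcal M^2\le s^2\sum_k1/\Delta_k$.

Here $r_k$ is the infinitesimal gap between the interpolating process and its target. We impose no almost-sure bound on it.

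## 4 Sharp bounds for general noise

Define
$$\boxed{\ \Gamma^2=\min\ \sum_{k=1}^t\frac1{K(\kappa_k)-c^2\kappa_{k-1}}\ }\tag{4.1}$$
where $\kappa_0=\kappa_t=0$, and the minimum is over $\kappa_1,\dots,\kappa_{t-1}\ge0$ for which all denominators are positive. This is a convex program because $K$ is concave.

### 4.1 The lower bound and its optimality

**Theorem 4.1.** Let $\eta=2/(M+m)$. For every $p$, $t$ and $s$, there is a sequence of instances, with real statistics of the last iterate, whose laws under the two datasets converge to $\mathcal N(0,1)$ and $\mathcal N(s\Gamma,1)$. In particular, for each $\varepsilon>0$, some instance satisfies
$$T(X_t^0,X_t^1)\le G(s\Gamma)+\varepsilon .$$

**Theorem 4.2.** For every $\eta\in(0,2/M]$ and every instance,
$$H^2(X_t^0,X_t^1)\le(s\Gamma)^2/4 .$$
If also $|\ell|\le B$ and $Bs\sqrt t\le1$, then for every $\beta>1$,
$$\mathsf R_\beta(X_t^1\,\|\,X_t^0)\le\tfrac\beta2(s\Gamma)^2+C_\beta(Bs\sqrt t)^3,$$
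where $C_\beta$ depends only on $\beta$.

Take $\eta=2/(M+m)$ and $\mu=s\Gamma$. Together, the theorems give
$$2(1-e^{-\mu^2/8})\le\sup H^2\le\mu^2/4,$$
where the supremum is over instances. The two sides differ by a factor $1+O(\mu^2)$, uniformly in $p$, $c$ and $t$.

Laplace, logistic and Student noise all have bounded score. For them, the worst-case Rényi privacy is therefore
$$\frac{\beta L^2\Gamma^2}{2n^2\sigma^2}+O(n^{-3})$$
as $n\to\infty$ with the other parameters fixed.

Theorem 4.2 cannot in general be upgraded to $T\ge G(s\Gamma)$. For one Laplace step in dimension one, $\Gamma=1$ and the total variation distance is $\sim s/2$, whereas $G(s)$ allows only $\sim s/\sqrt{2\pi}$.

### 4.2 Quadratics and constant shifts are optimal only for Gaussian noise

Set $\nu_0=0$ and $\nu_{j+1}=K(\nu_j)/c^2$, and define
$$\Gamma_{\rm quad}^2=\max_{0\le a\le c}\frac{\big(\sum_{j<t}a^j\big)^2}{\sum_{j<t}V(\nu_j)\,a^{2j}} .$$

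**Theorem 4.3.** For quadratic losses in any dimension, Theorem 4.2 holds with $\Gamma_{\rm quad}$ in place of $\Gamma$. If the quadratic losses may change from step to step, it holds with $\sum_{j<t}1/V(\nu_j)$ in place of $\Gamma^2$.

**Theorem 4.4.** Let $t\ge2$. If $p$ is Gaussian, then $\Gamma_{\rm quad}=\Gamma=\Gamma_{\rm shift}$. Otherwise,
$$\Gamma_{\rm quad}<\Gamma<\Gamma_{\rm shift}.$$

### 4.3 Numerical example

For Laplace noise $p(x)=e^{-|x|}/2$, Appendix A gives
$$K(\kappa)=1+\kappa/2+\sqrt{\kappa+\kappa^2/4}.$$
With $c=1$ and $t=2$, this yields $\Gamma_{\rm quad}^2=(1+\sqrt5)/2$ and $\Gamma_{\rm shift}^2=2$, while
$$\Gamma^2=\min_{0\le\kappa<1}\Big\{\frac1{K(\kappa)}+\frac1{1-\kappa}\Big\}\approx1.84 .$$

## 5 $f$-DP under Cauchy noise

Let $p(x)=1/(\pi(1+x^2))$ and $m=0$, so that $\mathcal I=1/2$ and $c=1$. Constant shifts give $\Gamma_{\rm shift}^2=t/2$, which is no better than composition. In this setting, both gaps in Theorem 4.4 are unbounded.

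**Theorem 5.1.** As $t\to\infty$,
$$\Gamma^2\sim\frac{32}{\pi^2}\log t,\qquad\sum_{j<t}\frac1{V(\nu_j)}\sim\frac8{\pi^2}\log t,\qquad\Gamma_{\rm quad}^2=O(1).$$
Moreover, let $\eta=2/M$, fix $\mu>0$, and calibrate the noise so that $s=\pi\mu/\sqrt{32\log t}$. Then, uniformly on $[0,1]$,
$$\inf_{\text{instances}}T(X_t^0,X_t^1)\to G(\mu),\qquad\inf_{\text{quadratic instances}}T(X_t^0,X_t^1)\to\mathrm{Id}.$$

By the second asymptotic, even time-varying quadratics reach at most half of the worst-case value of $\mu$ in the high-privacy limit. The order of growth does not depend on taking the largest stepsize.

**Proposition 5.2.** Fix $\eta M\in(0,2]$. For $s\le1$ and all large $t$, the supremum of $H^2(X_t^0,X_t^1)$ over instances is $\Theta(\min\{1,s^2\log t\})$. Dimension $O(\log t)$ suffices for the lower bound.

## 6 Discussion

The exact lower bound uses updates whose Jacobians have eigenvalues of both signs, which is why it is stated at $\eta=2/(M+m)$. It shows that $\Gamma$ is optimal among bounds that depend on $(\eta,m,M)$ only through $c$. The exact constant at smaller stepsizes remains open.

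The examples in Theorem 4.1 need large dimension, and we have not determined the worst case in a fixed dimension. For noise of finite variance, we prove strict gaps at each $t$, but we do not claim that the relative gap to quadratics persists as $t\to\infty$.

Finally, Lemma 3.2 relaxes the $W_\infty$ requirement, as proposed in [BSA24], but for the injected noise. Whether this also sharpens the analysis of random minibatches is a separate question.

## A The variational problem

### A.1 Proof of Lemma 2.2

The density $p$ is locally bounded above and below. Cutting off and mollifying therefore shows that $C_c^\infty$ is dense in $\mathcal H$. It follows that $\mathbb Ef'=\mathbb E[\ell f]$ on $\mathcal H$, so $(\ell,0)$ is a shift pair. Since $\mathcal H$ contains the constants, we may replace $\operatorname{Var}h$ by $\|h\|^2$ in the definition of $K$.

(a) Both functions are finite infima of nondecreasing affine functions. They are thus concave, nondecreasing and upper semicontinuous, and hence continuous. Cauchy–Schwarz and the density of $\mathcal H$ in $L^2(p)$ give $K(0)=1/\mathcal I$.

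(b), (c) For $\kappa=0$, the only admissible pair is $(\ell,0)$. Let $\kappa>0$. For any shift pair and any $h$ with $\mathbb Eh'=1$, Cauchy–Schwarz gives
$$1\le\big(\|q\|^2+\|\rho\|^2/\kappa\big)\big(\|h\|^2+\kappa\|h'\|^2\big).$$
By the Riesz theorem, there is a unique $q\in\mathcal H$ with
$$\mathbb E[qf]+\kappa\,\mathbb E[q'f']=\mathbb Ef'\qquad(f\in\mathcal H).\tag{A.1}$$
The pair $(q,\kappa q')$ and the function $h^\kappa=q/\mathbb Eq'$ give equality above. So both are optimal, and $K(\kappa)=1/\mathbb Eq'$.

Solving (A.1) inverts a boundedly invertible operator that is affine in $\kappa$, so $K$ is smooth on $(0,\infty)$. The line $z\mapsto\|h^\kappa\|^2+z\|(h^\kappa)'\|^2$ touches $K$ from above at $\kappa$. This identifies the derivative.

(d) For Gaussian $p$, the choice $h(x)=x$ gives $V\le1/\mathcal I=V(0)$. Conversely, suppose that $V(z)=V(\kappa)$ for some $z<\kappa$. Inserting $h^\kappa$ into (2.2) at $z$ shows that $\operatorname{Var}(h^\kappa)'=0$. Hence the solution $q$ of (A.1) is affine and nonzero, and (A.1) reads $q=(1-\kappa q')\ell$. So $\ell$ is affine and $p$ is Gaussian. ∎

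For Laplace noise, (A.1) is solved by $q(x)=\operatorname{sign}(x)(1-e^{-r|x|})$, where $r>0$ satisfies $\kappa(r^2+r)=1$. Then $K=1+1/r$, which is the formula in §4.3.

### A.2 Duality

Write $\Delta_k=K(\kappa_k)-c^2\kappa_{k-1}$. Backward induction shows that every feasible point of (4.1) satisfies
$$\kappa_k<\nu_{t-k}\qquad(1\le k<t).\tag{A.2}$$
The objective therefore has compact sublevel sets, and the minimum is attained. For any reals $b_k$, regrouping terms gives
$$\sum_k\Delta_kb_k^2=\sum_kV(\kappa_k)b_k^2-\sum_{k<t}\kappa_k\,(c^2b_{k+1}^2-b_k^2).\tag{A.3}$$

**Lemma A.1.** For each $\varepsilon>0$, there are $h_1,\dots,h_t\in C_c^\infty$ with $\|h_k'\|<c$ for $k<t$, such that the numbers $b_k=\prod_{j=k}^t\mathbb Eh_j'$ (with $b_{t+1}=1$) are positive and
$$\frac{(\sum_{k\le t}b_k)^2}{\sum_{k\le t}b_{k+1}^2\operatorname{Var}h_k}\ge\Gamma^2-\varepsilon .\tag{A.4}$$

*Proof.* Take $0<\delta<1/\mathcal I$, and minimize (4.1) under the extra constraints $\kappa_k\ge\delta$ for $1\le k<t$. The point with all these $\kappa_k$ equal to $\delta$ is feasible.

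At a minimizer, put $b_k=1/\Delta_k$, $b_{t+1}=1$ and $\mathcal S=\sum_{k\le t}b_k\ge\Gamma^2$. The partial derivatives of the objective are
$$\omega_k=c^2b_{k+1}^2-K'(\kappa_k)b_k^2 .$$
They are nonnegative, and they vanish unless $\kappa_k=\delta$.

For $k<t$, let $h_k=(b_k/b_{k+1})h^{\kappa_k}$. Then $\|h_k'\|\le c$ by Lemma 2.2(c). Choose $h_t$ with $\mathbb Eh_t'=b_t$ and variance arbitrarily close to $b_t^2K(0)$. Since $\operatorname{Var}h^\kappa=K(\kappa)-\kappa K'(\kappa)$, the denominator in (A.4) is arbitrarily close to
$$\sum_k\Delta_kb_k^2+\sum_{k<t}\kappa_k\omega_k\le\mathcal S+\delta\mathcal S^2 .$$
Up to an arbitrarily small error, the ratio is thus at least $\Gamma^2/(1+\delta\Gamma^2)$. Take $\delta$ small, shrink each $h_k$ slightly, and approximate it in $\mathcal H$ by an element of $C_c^\infty$. ∎

## B Deferred proofs for §3

### B.1 Proof of Lemma 3.1

(a) Taylor expansion gives
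$$S_h(y+\xi)=S_h(\xi)+d^{-1/2}\sum_iy_ih'(\xi_i)+O(d^{-1/2}|y|^2).$$
Given $y$, the middle term has mean $(\mathbb Eh')\langle e,y\rangle$ and variance $O(|y|^2/d)$. The claim follows because $|y|=O(\log d)$.

(b) *A symmetric matrix.* There are functions $h_0\in C_c^\infty$ with $\|1-h_0'\|$ arbitrarily small: take $Rf(x/R)$ with $f\in C_c^\infty$, $f'(0)=1$ and $R$ large. Let $\psi=(\psi_a)$ be a basis of $\operatorname{span}(h_0,h)$ whose derivatives are orthonormal in $L^2(p)$.

Write $h=\langle z_1,\psi\rangle$ and $z_0=\mathbb E\psi'$. Then $|z_1|=\|h'\|$. Also, $|z_0|$ is the norm of the projection of $1$ onto $\operatorname{span}(h_0',h')$, so $|z_0|\ge1-\|1-h_0'\|$. Choose $h_0$ so that $|z_1|/|z_0|<c$. A multiple of a reflection, or of the identity, gives a symmetric matrix $A$ with
$$Az_0=z_1,\qquad\|A\|_{\rm op}=|z_1|/|z_0|<c .$$

*The function $U$.* Let $S=(S_{\psi_a})_a$, and let $J$ be its Jacobian. Put
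$$\Sigma(x)=JJ^\top=\frac1d\sum_i\psi'(x_i)\psi'(x_i)^\top .$$
We use two cutoffs, depending on a small $\delta>0$.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The function $Q(z)=\frac12z^\top Az\,\zeta(\delta\log|z|)$ is smooth and compactly supported. It equals $\frac12z^\top Az$ on the unit ball, and its Hessian has norm at most $\|A\|_{\rm op}+O(\delta)$.

Let $\chi$ be a smooth $[0,1]$-valued function of a matrix, equal to $1$ near the identity and supported where the operator norm is at most $1+\delta$. With $R=\log d$, define
$$U(x)=\chi(\Sigma(x))\,R^2\,Q(S(x)/R).$$

*Global bounds.* Each entry of $S$ has a diagonal Hessian, and its first and second partial derivatives are $O(d^{-1/2})$. The same holds for the entries of $\Sigma$, with $O(d^{-1})$. The product rule gives $|\nabla U|_\infty=O(R/\sqrt d)$ and, in operator norm,
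$$\nabla^2U=\chi(\Sigma)\,J^\top\nabla^2Q(S/R)\,J+O(R/\sqrt d).$$
The first term has norm at most $(1+\delta)(\|A\|_{\rm op}+O(\delta))$. Fix $\delta$ small enough that this is below $c$, and take $d$ large.

*Typical inputs.* At $x=y+\xi$, the law of large numbers shows that $\Sigma$ tends to the identity and $Je\to z_0$, in probability. By (a), $S$ is bounded in probability. So with probability tending to one, both cutoffs equal $1$ near $x$. On that event,
$$\langle e,\nabla U(x)\rangle=(Je)^\top AS=z_1^\top S+o_P(1)=S_h(x)+o_P(1).\qquad∎$$

### B.2 Proof of Lemma 3.2

Drop the superscript $\theta$. Define $u_t=u$ and $u_{k-1}(x)=\mathbb Eu_k(\phi_\theta(x)+\xi_k)$. These functions lie in $C_b^1$. Put $\gamma_k=\nabla u_k(X_k)$, and let $\mathcal F_k$ be generated by $\xi_1,\dots,\xi_k$. The chain rule gives
$$\gamma_{k-1}=\nabla\phi_\theta(X_{k-1})^\top\mathbb E[\gamma_k\mid\mathcal F_{k-1}],\qquad\frac d{d\theta}\mathbb Eu(X_t)=\sum_{k=1}^t\mathbb E\langle\gamma_k,g(X_{k-1})\rangle.\tag{B.1}$$
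By the first identity, the $k$th term of the sum is $\mathbb E\langle\gamma_k,v_k\rangle-\mathbb E\langle\gamma_{k-1},r_{k-1}\rangle$.

The vector $v_k$ is $\mathcal F_{k-1}$-measurable and, by induction, square integrable. Applying Definition 2.1 in each coordinate of $\xi_k$ gives
$$\mathbb E\langle\gamma_k,v_k\rangle=\mathbb E\Big[u_k(X_k)\sum_iv_{k,i}q_k(\xi_{k,i})\Big]+\mathbb E\langle\gamma_k,r_k\rangle .$$
Here $u_k(X_k)=\mathbb E[u(X_t)\mid\mathcal F_k]$ may be replaced by $u(X_t)$. Summing over $k$ and using $r_0=r_t=0$ proves (3.1).

Since $\mathbb Eq_k=0$, the terms of $\mathcal M$ are martingale differences, and $\langle\mathcal M\rangle=\sum_k\|q_k\|^2|v_k|^2$. By Cauchy–Schwarz,
$$\Big(\|q_k\|^2+\frac{\|\rho_k\|^2}{\kappa_k}\Big)|v_k|^2\le\frac{(c|r_{k-1}|+s)^2}{c^2\kappa_{k-1}+\Delta_k}\le\frac{|r_{k-1}|^2}{\kappa_{k-1}}+\frac{s^2}{\Delta_k}.$$
Summing gives (3.2). Finally, $\mathbb E[|r_k|^2\mid\mathcal F_{k-1}]=\|\rho_k\|^2|v_k|^2$. ∎

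## C Deferred proofs for §4

### C.1 Proof of Theorem 4.1

*Time-varying updates.* Take $h_1,\dots,h_t$ from Lemma A.1. For $k<t$, let $U_k$ be the function that Lemma 3.1(b) associates with $h_k$. For $\theta\in\{0,1\}$, consider
$$y_1=\theta se,\qquad x_k=y_k+\xi_k,\qquad y_{k+1}=\nabla U_k(x_k)+\theta se .\tag{C.1}$$
By Lemma 3.1 and induction, every $y_k$ is flat and
$$\langle e,y_{k+1}\rangle=(\mathbb Eh_k')\langle e,y_k\rangle+S_{h_k}(\xi_k)+\theta s+o_P(1).$$
Unrolling this recursion and applying Lemma 3.1(a) to $h_t$ gives
$$S_{h_t}(x_t)=\theta s\sum_{k\le t}b_k+\sum_{k\le t}b_{k+1}S_{h_k}(\xi_k)+o_P(1).$$
The variables $S_{h_k}(\xi_k)$ are independent and converge to $\mathcal N(0,\operatorname{Var}h_k)$ as $d\to\infty$. After normalization, the statistic therefore converges to $\mathcal N(\theta s\Gamma_\varepsilon,1)$, where $\Gamma_\varepsilon^2$ is the ratio in (A.4).

*A single update.* We use the standard device of storing the time in an extra coordinate $w$. Let $a=c/2$. Choose $[0,1]$-valued bump functions $\omega_1,\dots,\omega_{t-1}$ with disjoint supports, such that $\omega_k=1$ near $a^k$ and all of them vanish near $1$. Set
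$$\mathcal U(w,x)=\frac a2w^2+\sum_{k<t}\omega_k(w/R)\,U_k(x).$$
For fixed $d$, the $U_k$ and their gradients are bounded. Hence $\nabla^2\mathcal U$ is within $O(1/R)$ of a block-diagonal matrix whose norm is uniformly below $c$. So $\|\nabla^2\mathcal U\|_{\rm op}\le c$ for large $R$.

Run (2.1) from $(R,0)$ with $\phi_0=\nabla\mathcal U$ and $g=(0,se)$. The first coordinate satisfies $w_k=aw_{k-1}+O(1/R)+\text{noise}$. Thus $w_k/R\to a^k$ in probability as $R\to\infty$. If $R=R(d)$ is large enough, the other coordinates follow (C.1) with probability at least $1-1/d$.

*The losses.* Let
$$f(z)=\frac1\eta\Big(\frac12|z|^2-(\eta\sigma)^2\,\mathcal U\big(\tfrac z{\eta\sigma}\big)\Big).$$
Its Hessian has spectrum in $[(1-c)/\eta,(1+c)/\eta]=[m,M]$. The first dataset consists of $n$ copies of $f$. In the second, one copy is replaced by $f(z)-L\langle(0,e),z\rangle$. After rescaling, these datasets give exactly the updates above.

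It remains to let $\varepsilon\to0$. The convergence above and Theorem 4.2, applied as $s\to0$, show that $\Gamma_\varepsilon\le\Gamma$. So $\Gamma_\varepsilon\to\Gamma$, and a diagonal sequence proves the first claim. Thresholding the statistic gives $\limsup T(X_t^0,X_t^1)\le G(s\Gamma)$ pointwise. This bound is uniform because tradeoff functions are monotone and $G(s\Gamma)$ is continuous. ∎

### C.2 Proof of Theorem 4.2

*Smoothing.* Mollifying $\phi_0$ and $\phi_1$ preserves $c$ and $s$, and changes the maps by a uniformly small amount. Translation is continuous in $L^1$, so the laws of the last iterates converge in total variation. We may thus assume that the maps are $C^1$.

These laws have densities. Convolving with a narrow Gaussian therefore approximates any test by a $C_b^1$ test, and any finite partition by a positive $C_b^1$ partition of unity.

*Hellinger distance.* Apply Lemma 3.2 with a minimizer of (4.1) and the optimal pairs from Lemma 2.2(b). Since $\mathbb E\mathcal M=0$, we obtain
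$$\Big|\frac d{d\theta}\mathbb Eu(X_t^\theta)\Big|^2\le(s\Gamma)^2\operatorname{Var}u(X_t^\theta)\qquad(u\in C_b^1).\tag{C.2}$$
Let $(u^i)$ be a finite positive $C_b^1$ partition of unity, and put $P_i(\theta)=\mathbb Eu^i(X_t^\theta)$. At a fixed $\theta$, apply (C.2) to $\sum_i(P_i'/P_i)u^i$. This gives $\sum_i(P_i')^2/P_i\le(s\Gamma)^2$.

The curve $\theta\mapsto(\sqrt{P_i(\theta)})_i$ thus has speed at most $s\Gamma/2$. The Hellinger bound follows because $H^2$ is the supremum of its values on finite partitions.

*Rényi divergence.* We use the following fact from [BS16]: a log-likelihood ratio bounded in absolute value by $\varepsilon$ implies $\mathsf R_a\le a\varepsilon^2/2$ for all $a>1$.

Shifting one noise coordinate by $z$ changes its log-density by at most $B|z|$. Composition over coordinates and steps gives $\mathsf R_a\le a\tau^2/2$ in both directions, where $\tau=Bs\sqrt t\le1$. Let $Z$ be the log-likelihood ratio of $X_t^1$ to $X_t^0$, and take expectations under the latter. Then
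$$\mathbb Ee^{aZ}\le e^{a(a-1)\tau^2/2}\qquad\text{for }a\notin(0,1).$$
Taking $a=\pm(\beta+1)/\tau$ shows that $\mathbb E[|Z|^3e^{\beta|Z|}]=O_\beta(\tau^3)$. Taylor's theorem gives
$$e^{\beta Z}=1+\beta(e^Z-1)+2\beta(\beta-1)(e^{Z/2}-1)^2+O_\beta\big(|Z|^3e^{\beta|Z|}\big).$$
Taking expectations yields $\mathsf R_\beta\le2\beta H^2+O_\beta(\tau^3)$. ∎

### C.3 Proof of Theorem 4.3

It suffices to prove (C.2) with the stated constants. First, (2.2) tensorizes. For $f\in C_b^1(\mathbb R^d)$,
$$\operatorname{Var}f(\xi)+\nu\operatorname{Var}\nabla f(\xi)\ge V(\nu)\,|\mathbb E\nabla f(\xi)|^2,\tag{C.3}$$
where the variance of a vector is the trace of its covariance. To see this, apply (2.2) to each $f_i=\mathbb E[f\mid\xi_i]$, and use $\sum_i\operatorname{Var}f_i\le\operatorname{Var}f$ and $\operatorname{Var}f_i'\le\operatorname{Var}\partial_if$.

Quadratics with bounded gradient difference have the same Hessian. So at step $k$, the update has a deterministic Jacobian $A_k$ and a deterministic perturbation $g_k$.

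Use the notation of §B.2, and put $\bar\gamma_k=\mathbb E[\gamma_k\mid\mathcal F_{k-1}]$ and $b_k=\mathbb E\gamma_k$. Apply (C.3) conditionally on $\mathcal F_{k-1}$ with $\nu=\nu_{t-k}$, and average:
$$\mathbb E\operatorname{Var}\big(u_k(X_k)\mid\mathcal F_{k-1}\big)\ge V(\nu_{t-k})|b_k|^2+K(\nu_{t-k})\operatorname{Var}\bar\gamma_k-\nu_{t-k}\operatorname{Var}\gamma_k .$$
For $k<t$, we have $\gamma_k=A_{k+1}^\top\bar\gamma_{k+1}$. Because $A_{k+1}$ is deterministic,
$$\nu_{t-k}\operatorname{Var}\gamma_k\le c^2\nu_{t-k}\operatorname{Var}\bar\gamma_{k+1}=K(\nu_{t-k-1})\operatorname{Var}\bar\gamma_{k+1}.$$
Summing over $k$ telescopes, and gives
$$\operatorname{Var}u(X_t)\ge\sum_kV(\nu_{t-k})|b_k|^2 .$$

By (B.1), the derivative in (C.2) is $\sum_k\langle b_k,g_k\rangle$. Cauchy–Schwarz now proves the time-varying claim.

For fixed losses, $A_k=A$ is symmetric, $g_k=g$, and $b_k=A^{t-k}b_t$. The derivative is then at most $s|\sum_{j<t}A^jb_t|$ in absolute value. Diagonalizing $A$ gives
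$$\Big|\sum_{j<t}A^jb_t\Big|^2\le\Gamma_{\rm quad}^2\sum_{j<t}V(\nu_j)|A^jb_t|^2,$$
since replacing an eigenvalue by its absolute value cannot decrease the ratio that defines $\Gamma_{\rm quad}$. ∎

### C.4 Proof of Theorem 4.4

*Quadratics.* Take a minimizer of (4.1), and put $b_k=a^{t-k}$ with $a\in[0,c]$. Cauchy–Schwarz, (A.3) and (A.2) give
$$\Big(\sum_kb_k\Big)^2\le\Gamma^2\sum_k\Delta_kb_k^2\le\Gamma^2\sum_kV(\nu_{t-k})b_k^2 .$$
So $\Gamma_{\rm quad}\le\Gamma$. If $a=0$, the first inequality is strict because $t\ge2$. If $a>0$ and $p$ is not Gaussian, the second is strict by Lemma 2.2(d). Hence $\Gamma_{\rm quad}<\Gamma$ for non-Gaussian $p$.

*Constant shifts.* Put
$$\Delta_k^0=\frac{c^{k-t}}{\mathcal I}\cdot\frac{\sum_{j<t}c^{2j}}{\sum_{j<t}c^j},\qquad\kappa_k=c^2\kappa_{k-1}+\Delta_k^0-\frac1{\mathcal I},\qquad\kappa_0=0 .$$
Then $c^{2(t-k)}\kappa_k$ is the $k$th partial sum of the numbers $c^{2(t-l)}(\Delta_l^0-1/\mathcal I)$. These numbers sum to zero, and $\Delta_l^0$ is nonincreasing in $l$. So $\kappa_k\ge0$ and $\kappa_t=0$. Moreover,
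$$\Delta_k=\Delta_k^0+V(\kappa_k)-V(0)\ge\Delta_k^0,\qquad\sum_k1/\Delta_k^0=\Gamma_{\rm shift}^2 .$$
This proves $\Gamma\le\Gamma_{\rm shift}$.

Suppose that $p$ is not Gaussian. If $c<1$, then $\kappa_1>0$ and the inequality is strict. If $c=1$, take instead $\kappa_1=\delta$ and all other $\kappa_k=0$. Let $\gamma=V(1)-V(0)>0$. By concavity, $K(\delta)\ge1/\mathcal I+(1+\gamma)\delta$ for $\delta\le1$. The objective is then at most $t\mathcal I-\gamma\mathcal I^2\delta+O(\delta^2)$, which is below $\Gamma_{\rm shift}^2$ for small $\delta$.

For Gaussian $p$, taking $a=c$ gives $\Gamma_{\rm quad}\ge\Gamma_{\rm shift}$. So all three quantities are equal. ∎

## D Deferred proofs for §5

### D.1 The function $V$ for Cauchy noise

We use Plancherel's identity in the following form. If $F(x)=\int_0^\infty f(\omega)\sin(\omega x)\,d\omega$, or the same with cosine, then $\int_{\mathbb R}F^2=\pi\int_0^\infty f^2$.

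**Lemma D.1.** $V(\kappa)\sim\frac\pi2\sqrt\kappa$ as $\kappa\to\infty$.

*Proof. Upper bound.* Let
$$h(x)=\int_0^\infty\frac{2\sin\omega x}{(1+\omega^2)^2}\,d\omega,\qquad\chi(\omega)=\int_\omega^\infty\frac{2\,dz}{(1+z^2)^2}.$$
Then $h\in C_b^1$ and $h'(0)=1$. Integration by parts gives
$$\frac{h(x)}x=\int_0^\infty\chi(\omega)\cos\omega x\,d\omega,\qquad\frac{1-h'(x)}x=\int_0^\infty\frac{\sin\omega x}{1+\omega^2}\,d\omega .$$
Two further integrations by parts give $\int_0^\infty\chi^2=\int_0^\infty4\omega^2(1+\omega^2)^{-3}d\omega=\pi/4$. Also $\int_0^\infty(1+\omega^2)^{-2}d\omega=\pi/4$.

Put $h_R(x)=Rh(x/R)$. Since $p(x)\le1/(\pi x^2)$, Plancherel's identity yields
$$\|h_R\|^2\le\frac{\pi R}4,\qquad\|1-h_R'\|^2\le\frac\pi{4R}.$$
By (2.2), $V(R^2)\le(\pi/2+o(1))R$.

*Lower bound.* Fix $\psi\in C_c^\infty(0,\infty)$ such that
$$J:=\int_0^\infty\big(2\psi-(1+\omega^2)\psi^2\big)\,d\omega>0 .$$
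Approximating $1/(1+\omega^2)$ by $\psi$ makes $J$ arbitrarily close to $\pi/2$.

The function $y(x)=\int_0^\infty\psi(\omega)\sin\omega x\,d\omega$ is odd and Schwartz, so $w=y/x$ is Schwartz. We have
$$\int w=\pi\!\int\psi,\qquad\int x^2w^2=\pi\!\int\psi^2,\qquad\int x^2(w')^2=\int(y')^2=\pi\!\int\omega^2\psi^2 .$$
For $R\ge1$, define
$$\lambda=R^{-2}(1+x^2)\,w(x/R),\qquad\rho=1-\lambda,\qquad q=-\frac{(\lambda p)'}p=-R^{-3}(1+x^2)\,w'(x/R).\tag{D.1}$$
Integration by parts shows that $(q,\rho)$ is a shift pair. Direct substitution gives
$$\mathbb E\lambda=\frac{\int\psi}R,\qquad\|\lambda\|^2=\frac{\int\psi^2}R+O(R^{-3}),\qquad\|q\|^2=\frac{\int\omega^2\psi^2}{R^3}+O(R^{-5}).$$
Consequently,
$$\big(\|q\|^2+\|\rho\|^2/R^2\big)^{-1}=R^2+JR+O(1).\tag{D.2}$$
Lemma 2.2(b) now gives $V(R^2)\ge JR-O(1)$. ∎

We will also use the following bounds on the pair (D.1), which follow from the same formulas:
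$$\sup|\lambda|=O(1),\qquad\mathbb E|\lambda|=O(1/R),\qquad\sup|q|=O(1/R),\qquad\|\rho\|^2\le1-J/R+O(R^{-3}).\tag{D.3}$$

### D.2 Proof of Theorem 5.1

**Quadratics.** We have $\nu_{j+1}=\nu_j+V(\nu_j)\to\infty$. By Lemma D.1, $\sqrt{\nu_{j+1}}-\sqrt{\nu_j}\to\pi/4$. Hence $V(\nu_j)\sim\pi^2j/8$, which gives the asymptotics of $\sum_j1/V(\nu_j)$.

For $a\in[0,1]$, expand the square and pair the exponents $2j$ and $2j+1$:
$$\Big(\sum_{j<t}a^j\Big)^2\le\sum_{j<t}(4j+3)a^{2j}.$$
Thus $\Gamma_{\rm quad}=O(1)$. Since $s\to0$, Theorem 4.3 shows that $H^2\to0$, and hence $T\to\mathrm{Id}$, uniformly over quadratic instances.

**Lower bound on $\Gamma$.** Fix $C>\pi/2$, so that $V(\kappa)\le C\sqrt\kappa+O(1)$. In (A.3), take $b_k=1/j$ with $j=t-k+1$. For $j\ge2$, the terms involving $\kappa_k$ total at most
$$\frac{C\sqrt{\kappa_k}+O(1)}{j^2}-\frac{2\kappa_k}{j^3}\le\frac{C^2}{8j}+O(j^{-2}).$$
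By Cauchy–Schwarz,
$$\Gamma^2\ge\frac{(\sum_k b_k)^2}{\sum_k\Delta_kb_k^2}\ge\Big(\frac8{C^2}-o(1)\Big)\log t .$$
Let $C\downarrow\pi/2$. With Theorem 4.1, this also gives $\limsup_t\inf T\le G(\mu)$.

**Upper bound on $\Gamma$.** Fix $\psi$ as in §D.1 and a large integer $j_0$. From now on, $j=t-k$ for $1\le k\le t$. We choose the data in Lemma 3.2 as follows.

- For $j<j_0$, take $\kappa_k=j$ and the constant-shift pair $(\frac2{j+2}\ell,\frac j{j+2})$. Then $K_k=j+2$ and $\Delta_k\ge1$.
- For $j\ge j_0$, take $\kappa_k=R_j^2$ with $R_j=\sqrt{j_0}+J(j-j_0)/4$, and the pair (D.1) at $R=R_j$. By (D.2), $\Delta_k\ge JR_j/2-O(1)$, which is positive if $j_0$ is large.

Since $K(\kappa_k)\ge K_k$, we obtain
$$\Gamma^2\le\sum_k\frac1{\Delta_k}\le\frac8{J^2}\log t+O(1).\tag{D.4}$$
Letting $J\uparrow\pi/2$ proves that $\Gamma^2\sim\frac{32}{\pi^2}\log t$.

It remains to bound the whole tradeoff curve from below. We keep the same shifts, and we smooth the maps and tests as in §C.2. All estimates below are uniform in the instance and in $\theta$.

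**Moments of the gap.** For $z\ge0$ and $0<\epsilon\le1$, concavity of $z^\epsilon$ gives
$$z^{1+\epsilon}\le1+(1+\epsilon)(z-1)+\epsilon(z-1)^2 .$$
Apply this to $z=\rho_k^2$. By (D.3), $\mathbb E\rho_k^2\le1-(4-o(1))/j$ and $\mathbb E(\rho_k^2-1)^2=O(1/j)$. So for a small fixed $\epsilon$ and $\gamma=2+2\epsilon$,
$$(\mathbb E|\rho_k|^\gamma)^{1/\gamma}\le1-\frac3{2j}\qquad\text{for all large }j.$$
Jensen's inequality with weights $v_{k,i}^2/|v_k|^2$ gives $\mathbb E|r_k|^\gamma\le\mathbb E|v_k|^\gamma\,\mathbb E|\rho_k|^\gamma$. Hence $N_j=(\mathbb E|v_{t-j}|^\gamma)^{1/\gamma}$ satisfies $N_{t-1}\le s$ and, for large $j$,
$$N_{j-1}\le\Big(1-\frac3{2j}\Big)N_j+s .$$
Downward induction gives $N_j\le2sj$ for large $j$. The remaining $\rho_k$ are bounded and their number is fixed, so $N_j=O(s(j+1))$ for all $j$.

**Hypotheses of the central limit theorem.** By (D.3) and $\|q\|^2=O(R^{-3})$, we have $\mathbb E|q_k|^\gamma=O((j+1)^{-\gamma-1})$. Therefore
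$$\sum_{k,i}\mathbb E|v_{k,i}q_k(\xi_{k,i})|^\gamma=O(s^\gamma\log t)\to0.\tag{D.5}$$
By the same use of Jensen's inequality, for $j\ge1$ the $k$th term of $\mathcal R$ has absolute moment of order $\gamma/2$ at most
$$N_j^\gamma\,\kappa_k^{-\gamma/2}\,\mathbb E\big|\rho_k^2-\mathbb E\rho_k^2\big|^{\gamma/2}=O(s^\gamma/j).$$
For martingale differences $D_k$ and $1\le a\le2$, one has $\mathbb E|\sum D_k|^a\le2\sum\mathbb E|D_k|^a$ [BE65]. Hence $\mathcal R\to0$ in probability.

Fix $\mu_1>\mu$, and choose $\psi$ with $\pi\mu/(2J)<\mu_1$. By (3.2) and (D.4), $\mathbb P(\langle\mathcal M\rangle>\mu_1^2)\to0$, and $\mathbb E\mathcal M^2\le\mu_1^2$ for large $t$.

**Gaussian domination.** Stop $\mathcal M$ just before its predictable variation exceeds $\mu_1^2$, and call the result $\mathcal M_1$. Both variables are bounded in $L^2$ and they agree with probability tending to one. So $\mathbb E|\mathcal M-\mathcal M_1|\to0$.

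Append $t$ conditionally centered Gaussian increments of equal variance, to bring the predictable variation to exactly $\mu_1^2$. Call the resulting sum $\mathcal M_2$.

A martingale array with predictable variation $\mu_1^2$ that satisfies the Lyapunov condition (D.5) converges in law to $\mathcal N(0,\mu_1^2)$ [HH80, Corollary 3.1 and the remarks following it]. This applies to $\mathcal M_2$ along any sequence of instances and values of $\theta$. As second moments are bounded, the convergence also holds in the $1$-Wasserstein distance.

By conditional Jensen, $\mathbb E(\mathcal M_1-a)_+\le\mathbb E(\mathcal M_2-a)_+$. So there are $\varepsilon_t\to0$ such that, for a standard normal $Z$,
$$\mathbb E(\mathcal M-a)_+\le\mathbb E(\mu_1Z-a)_++\varepsilon_t\qquad\text{for all }a\in\mathbb R .$$

**The tradeoff curve.** Let $\Phi$ be the standard normal distribution function. Let $u\in C_b^1$ take values in $[0,1]$, and put $P(\theta)=\mathbb Eu(X_t^\theta)$. By (3.1), $P'\le aP+\mathbb E(\mathcal M-a)_+$ for every $a$. Optimizing over $a$ gives
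$$P'\le\mu_1\,\Phi'(\Phi^{-1}(P))+\varepsilon_t .$$
Fix $\alpha\in(0,1)$ and $\mu_2>\mu_1$. For large $t$, the function $\theta\mapsto\Phi(\Phi^{-1}(\alpha)+\mu_2\theta)$ is a strict supersolution of this inequality on $[0,1]$. Thus $P(0)\le\alpha$ implies $P(1)\le\Phi(\Phi^{-1}(\alpha)+\mu_2)$.

In other words, $T(X_t^0,X_t^1)(\alpha)\ge G(\mu_2)(\alpha)$ for all instances once $t$ is large. Letting $\mu_1,\mu_2\downarrow\mu$ proves pointwise convergence to $G(\mu)$. Monotonicity makes the convergence uniform. ∎

### D.3 Proof of Proposition 5.2

The upper bound follows from Theorems 4.2 and 5.1.

For the lower bound, fix $l_0\ge1$ with $4^{-l_0}<\eta M$. For $l_0\le l\le\log_4t$, put $a_l=1-4^{-l}$, and let $a=a_{l_0}$. Use the updates
$$\phi_0(w,x)=\big(aw,(a_lx_l)_l\big),\qquad\phi_1=\phi_0+\nabla\Psi,\qquad\Psi=\frac s2\sum_l\omega_l(w/R^2)\,R\tanh(x_l/R).$$
The $\omega_l$ are $[0,1]$-valued bump functions with disjoint supports. For $1\le k\le t$, we require $\omega_l=1$ near $a^{k-1}$ if $4^{l-1}\le t-k<4^l$, and $\omega_l=0$ near $a^{k-1}$ otherwise.

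For large $R$, we have $|\nabla\Psi|\le s$ and $\nabla^2\Psi=O(1/R)$. Both updates are then gradient maps whose Jacobians have spectrum in $[1-\eta M,1]$.

To realize them with $n$ records, give every record the quadratic loss corresponding to $\phi_0$. In the second dataset, replace one loss by the loss corresponding to $\phi_0+n\nabla\Psi$. For $R$ large in terms of $n$, this loss is still convex and $M$-smooth, and the gradient sensitivity is at most $L$.

Start at $(R^2,0)$ and let $R\to\infty$. As in §C.1, $w_k/R^2\to a^k$. The final coordinates $x_l$ therefore converge to independent Cauchy variables with scales $\sum_{j<t}a_l^j\le4^l$. Under the second dataset, the $l$th variable is shifted by
$$\frac s2\sum_{4^{l-1}\le j<4^l}a_l^j\ \ge\ \frac{3s}{32}\,4^l .$$
Each of these $\Theta(\log t)$ coordinates has total variation distance $\Omega(s)$, and hence $H^2=\Omega(s^2)$. The quantity $1-H^2/2$ is multiplicative over independent coordinates. By lower semicontinuity,
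$$\sup H^2\ge2\big(1-e^{-\Omega(s^2\log t)}\big).\qquad∎$$
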